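# CONSTRUCTING THE CACTUS OF ALL MINIMUM CUTS BY SORTING THE VERTICES

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a connected undirected network with $n$ vertices and $m$ positively weighted edges. Nagamochi and Kameda showed that the cycle-type normal cactus representation for its minimum cuts can be built from $n-1$ maximum flows, each between the ends of an arbitrarily chosen edge of a successively contracted network. We give a short, self-contained proof of this theorem by a simpler algorithm. Where their algorithm merges two cacti after each flow, ours performs one stable sort of a list of vertices. A single recursion then turns the final list into the cactus, already in normal form. The work besides the flows is $O(nm)$. Together with known results on maximum adjacency orderings, this also gives the known time bounds $O(nm+n^2\log n)$ for arbitrary positive weights and $O(m+\lambda n^2)$ for unit weights, where $\lambda$ is the weight of a minimum cut.

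## 1. Introduction

Let $N=(V,E,c)$ be a connected undirected network with $n$ vertices, $m$ edges and positive edge weights $c$. Although $N$ may have quadratically many minimum cuts, Dinits, Karzanov and Lomonosov [5] proved that a cactus of size $O(n)$ represents all of them. Fleiner and Frank [6] gave a short proof that such a cactus exists. Known proofs that it can be constructed efficiently are considerably longer.

The early constructions [11, 17] compute maximum flows between prescribed pairs of vertices. Nagamochi and Kameda [15, Theorem 7.3] removed this restriction. They contract arbitrary edges one at a time, solve one flow problem for each, and obtain the cycle-type normal cactus representation in $O(nM(n,m))$ time, where $M(n,m)$ is the time for one maximum flow. To undo a contraction, they build an auxiliary cactus for the edge, decompose the previous cactus in two stages, graft the parts onto the auxiliary one, and normalize the result.

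Later algorithms are faster. Fleischer [7] matched the time of the Hao–Orlin minimum cut algorithm. Nagamochi, Nakamura and Ishii [16] obtained $O(nm+n^2\log n)$ time and $O(m)$ space. Chekuri and Xu [4] reached the same bounds by a conceptually simpler method, which rests on Cunningham's decomposition theory for submodular functions. Much more elaborate methods give near-linear or almost-linear time [9, 10] and, in a recent preprint of Sun [19], linear time.

In this paper we prove the theorem of [15] by keeping its contractions and flows and replacing its merging step. We maintain only a circular order of the vertices in which both sides of every minimum cut are arcs, and we show that *a contraction is undone by one stable sort*. The cactus is built once, at the end. No cacti are merged or normalized, and no structure theory of crossing cuts is needed beyond one counting identity. The proof uses the max-flow min-cut theorem and a linear-time algorithm for strong components. It does not assume that a cactus representation exists.

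Several ingredients have earlier sources. Parts (i) and (iii) of Lemma 3.1 are due to [11, 18], and part (ii) is a form of Lemmas 3.6 and 3.7 of [15], with a shorter proof. Computing an order first and a tree afterwards is the method of factoring permutations in modular decomposition [8]. The decomposition in Section 4 is essentially the tree of a weakly partitive family [3], or a PQ-tree [2], written directly as a cactus. Sun [19] also undoes contractions in circular orders and extracts the cactus from such orders, using near-minimum cuts and crossing components. We have not found the sorting step (Lemma 3.2), or the resulting proof, in earlier work.

Section 2 gives the definitions. Section 3 constructs the order, Section 4 converts it into a cactus, and Section 5 states the complete algorithm and the main theorem.

## 2. Preliminaries

### 2.1. Networks and Min-Cuts

Networks are connected and may have parallel edges. The input has $n\ge2$ vertices, and additions, subtractions and comparisons of weights take unit time. We let $M(n,m)\ge m$ bound the time for a maximum flow in a network with at most $n$ vertices and $m$ edges.

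For disjoint $X,Y\subseteq V$, let $c(X,Y)$ be the total weight of the edges between $X$ and $Y$, and put $d(X)=c(X,V-X)$. Let $\lambda(N)$ be the minimum of $d(X)$ over the nonempty proper subsets $X$ of $V$. A set attaining this minimum is **tight**, and $\{X,V-X\}$ is then a **min-cut**. For a network with one vertex we put $\lambda(N)=\infty$.

For an edge $e=(s,t)$, the network $N/e$ is obtained by merging $s$ and $t$ and deleting loops. Its cuts correspond, with the same weights, to the cuts of $N$ that do not separate $s$ from $t$.

The following uncrossing lemma is standard.

**Lemma 2.1** *Let $X$ and $Y$ be tight.*

(i) *If neither contains the other, then $X-Y$ and $Y-X$ are tight, and no edge joins $X\cap Y$ to $V-(X\cup Y)$.*

(ii) *If $X\cap Y\ne\emptyset$ and $X\cup Y\neq V$, then $X\cap Y$ and $X\cup Y$ are tight.*

**Proof:** Counting the contribution of each edge gives
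$$d(X)+d(Y)=d(X-Y)+d(Y-X)+2c\bigl(X\cap Y,\,V-(X\cup Y)\bigr).$$
In case (i), the left side is $2\lambda(N)$, and each of the first two terms on the right is at least $\lambda(N)$. This proves (i). For (ii), apply (i) to $X$ and $V-Y$. □

### 2.2. Cactus Representation

A **cactus** is a connected unweighted multigraph in which each edge lies on exactly one cycle. Cycles of length two are allowed. Its min-cuts are obtained by deleting two edges of one cycle. We speak of the *nodes* of a cactus and the *vertices* of $N$.

Let $\varphi$ map $V$ to the nodes of a cactus $\mathcal R$. The pair $(\mathcal R,\varphi)$ is a **cactus representation** for $N$ if the preimages under $\varphi$ of the min-cuts of $\mathcal R$ are exactly the min-cuts of $N$. A node is **empty** if no vertex is mapped to it. Following [14, 15], the representation is **cycle-type normal** if

- no empty node lies on exactly three cycles, and
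- whenever an empty node lies on exactly two cycles, both have length at least three.

Such a representation is unique [14]. Our construction does not use this fact, but the Appendix derives it for completeness.

Fix a vertex $v_1$ and root $\mathcal R$ at $\varphi(v_1)$. Each cycle then has the form $(x,y_1,\dots,y_k)$ with $k\geq1$, where $x$ is its node nearest the root. We say that the cycle **hangs** from $x$, and we regard $y_1,\dots,y_k$ as children of $x$. Let $D(y)$ be the set of vertices mapped to $y$ or to its descendants. Deleting two edges of the cycle cuts off a set
$$D(y_a)\cup D(y_{a+1})\cup\dots\cup D(y_b)\qquad(1\le a\le b\le k),$$
which we call a **run** of the cycle. Thus *$(\mathcal R,\varphi)$ is a cactus representation if and only if its runs are exactly the tight sets not containing $v_1$.*

## 3. Representing Min-Cuts by an Ordering

An **interval** of an ordering of $V$ is a nonempty set of consecutive vertices. We call the ordering an **MC-ordering** if every min-cut has a side that is an interval. Equivalently, both sides of every min-cut are arcs when the ordering is written around a circle. Hence a rotation of an MC-ordering is an MC-ordering, and every tight set avoiding the first vertex is an interval.

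### 3.1. Blocks of an Edge

**Lemma 3.1** *Let $e=(s,t)$ be an edge of $N$.*

(i) *The tight sets containing $s$ but not $t$ form a possibly empty chain $P_1\subsetneq\dots\subsetneq P_{r-1}$.*

*Put $P_0=\emptyset$ and $P_r=V$, and call $V_j=P_j-P_{j-1}$ $(1\le j\le r)$ the* **blocks** *of $e$.*

(ii) *A tight set containing neither $s$ nor $t$ lies within one block or is a union of consecutive blocks.*

(iii) *Given $\lambda(N)$ and a maximum flow from $s$ to $t$, the sequence $V_1,\dots,V_r$ can be found in $O(m)$ time.*

**Proof:** (i) For any two such sets, $e$ joins their intersection to the complement of their union. By Lemma 2.1(i), one contains the other.

(ii) Suppose that such a set $X$ meets two blocks. Then some $P=P_j$ with $0<j<r$ contains some but not all of $X$. Since $s\in P-X$ and $t\notin P\cup X$, Lemma 2.1 shows that $P-X$ and $P\cup X$ are tight. Both contain $s$ but not $t$, so they equal some $P_a$ and $P_b$. Therefore
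$$X=(P\cup X)-(P-X)=P_b-P_a .$$

(iii) If the flow value exceeds $\lambda(N)$, then $r=1$. Otherwise it equals $\lambda(N)$, and we consider the digraph of arcs with positive residual capacity. The residual capacity leaving a set $X$ is $d(X)$ minus the net flow out of $X$. This net flow is $\lambda(N)$ if $s\in X$ and $t\notin X$, and is at most $0$ otherwise. Hence the sets that no arc leaves are exactly $P_0,\dots,P_r$.

The set reachable from a vertex of $V_j$ is the smallest such set containing that vertex, namely $P_j$. So $V_1,\dots,V_r$ are the strong components in their unique reverse topological order, which can be found in linear time [20]. □

### 3.2. Undoing a Contraction

A sort is **stable** if it preserves the relative order of items with equal keys.

**Lemma 3.2** *Let $e=(s,t)$ be an edge of $N$, and let $(w,u_1,\dots,u_{n-2})$ be an MC-ordering of $N/e$, where $w$ is the merged vertex. Sort the list $(s,u_1,\dots,u_{n-2},t)$ stably, the key of a vertex being the index of its block of $e$. The result is an MC-ordering of $N$.*

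**Proof:** Every union of consecutive blocks is an interval after sorting. This covers the min-cuts separating $s$ from $t$. By Lemma 3.1(ii), it remains to consider a tight set $X$ that avoids $s$ and $t$ and lies within one block.

Since $\lambda(N/e)\ge\lambda(N)$, the set $X$ is also tight in $N/e$. It avoids $w$, so it is an interval before sorting. A vertex placed between two vertices of $X$ by the sort belongs to their block. By stability it was between them before, and hence it belongs to $X$. □

For example, take the complete network on $\{1,2,3,4\}$ in which $(1,2)$ and $(3,4)$ have weight $2$ and the other edges have weight $1$. Its min-cuts are the four that isolate a vertex, together with $\{\{1,2\},\{3,4\}\}$. The blocks of $e=(1,4)$ are $\{1\},\{2\},\{3\},\{4\}$. The MC-ordering $(w,3,2)$ of $N/e$ gives the list $(1,3,2,4)$, which is sorted into the MC-ordering $(1,2,3,4)$.

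## 4. From an Ordering to a Cactus

Throughout this section, $(v_1,\dots,v_n)$ is an MC-ordering of $N$, and $[i,j)$ denotes $\{v_i,\dots,v_{j-1}\}$. Let $\mathcal F$ be the family of tight sets not containing $v_1$. Its members are intervals. For $X,Y\in\mathcal F$, Lemma 2.1 gives
$$X\cap Y,\ X\cup Y\in\mathcal F\quad\text{if $X$ and $Y$ intersect,}\tag{4.1}$$
$$X-Y\in\mathcal F\quad\text{if neither contains the other.}\tag{4.2}$$

### 4.1. Pieces and Branches

A **split point** of an interval $X=[a,b)$ is an index $g$ with $a<g<b$ such that $[a,g)$ and $[g,b)$ both belong to $\mathcal F$. The split points cut $X$ into intervals $X_1,\dots,X_k$, listed from left to right, which we call its **pieces**. We call $X$ **splittable** if $k\geq 2$, that is, if $X$ is the disjoint union of two members of $\mathcal F$. Note that $V$ is not splittable.

**Lemma 4.1** *Let $X\in\mathcal F$.*

(i) *Every union of one or more consecutive pieces of $X$ belongs to $\mathcal F$.*

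(ii) *Every member of $\mathcal F$ contained in $X$ is such a union or is a proper subset of a piece.*

**Proof:** Let $X=[a,b)$.

(i) Such a union has the form $[g,h)=[a,h)\cap[g,b)$, where $[a,h),[g,b)\in\mathcal F$. Apply (4.1).

(ii) Let $Y=[i,j)\subseteq X$ be a member of $\mathcal F$ that is not contained in a piece. Then $i<g<j$ for some split point $g$. If $i>a$, then (4.2) and (4.1) give
$$[a,i)=[a,g)-Y\in\mathcal F,\qquad [i,b)=Y\cup[g,b)\in\mathcal F,$$
so $i$ is a split point. Symmetrically, $j$ is a split point if $j<b$. Hence $Y$ is a union of consecutive pieces. □

Now let $I\in\mathcal F\cup\{V\}$. If $I$ is splittable, its only **branch** is $I$ itself. Otherwise its **branches** are the maximal sets among the members of $\mathcal F$ properly contained in $I$. In either case, every member of $\mathcal F$ properly contained in $I$ lies within a branch.

**Lemma 4.2** *The branches of $I$ are pairwise disjoint. If $I$ is not splittable and its branches cover it, then it has at least three branches.*

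**Proof:** We may assume that $I$ is not splittable. If distinct branches $X$ and $Y$ intersect, then $X\cup Y\in\mathcal F$, so $X\cup Y=I$ by maximality. But then $I$ is the disjoint union of $X$ and $Y-X\in\mathcal F$, a contradiction. Finally, one branch is a proper subset of $I$, and two branches covering $I$ would make it splittable. □

### 4.2. Growing the Cactus

Each branch becomes a cycle, and each of its pieces becomes a node of that cycle.

```
Procedure GROW(I)
  create a node x(I);
  φ(v) := x(I) for each v ∈ I that lies in no branch of I;
  for each branch X of I, with pieces X_1, ..., X_k, do
    begin
      call GROW(X_1), ..., GROW(X_k);
      add the cycle (x(I), x(X_1), ..., x(X_k))
    end.
```

In the example of Section 3.2, the only branch of $V$ is $\{2,3,4\}$, with pieces $\{2\}$ and $\{3,4\}$. The second piece is splittable, so the output consists of two triangles sharing an empty node.

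**Lemma 4.3** *Given an MC-ordering and $\lambda(N)$, the call GROW$(V)$ constructs a cycle-type normal cactus representation for $N$, with fewer than $2n$ nodes, in $O(nm)$ time and $O(m)$ space.*

**Proof:** The pieces of the branches of $I$ are pairwise disjoint members of $\mathcal F$, and each is a proper subset of $I$. Hence the recursion terminates. Its arguments are distinct nonempty sets, any two of which are nested or disjoint, so there are fewer than $2n$ of them. By induction, the output is a cactus rooted at $x(V)=\varphi(v_1)$, with $D(x(I))=I$ for every argument $I$.

*Representation.* Every run belongs to $\mathcal F$ by Lemma 4.1(i). Conversely, let $Y\in\mathcal F$, and let $I$ be a smallest argument that properly contains $Y$. Then $Y$ lies within a branch $X$ of $I$. By the choice of $I$, it is not a proper subset of a piece of $X$. By Lemma 4.1(ii), it is a run of the cycle of $X$.

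*Normal form.* Let $x(I)$ be empty. Then the branches of $I$ cover $I$, so $I\ne V$, and $I$ arose as a piece of some branch $X$. The node $x(I)$ lies on the cycle of $X$ and on one further cycle for each branch of $I$.

If $I$ is not splittable, these are at least four cycles by Lemma 4.2. If $I$ is splittable, they are exactly two, and the one hanging from $x(I)$ has length at least three. The cycle of $X$ also has length at least three, since otherwise $X$ would have a single piece and $I=X$ would not be splittable.

*Complexity.* The values $d([i,j))$ for one fixed $i$, or one fixed $j$, can be computed in $O(m)$ total time by adding one vertex at a time and scanning its edges. Call this a *sweep*. Two sweeps find the split points of an interval.

To find the branches of an unsplittable $I$, traverse it from left to right. At the current vertex $v_i$, one sweep finds the longest member of $\mathcal F$ that begins at $v_i$ and is properly contained in $I$. Since the branches are disjoint intervals, this member, if it exists, is the next branch, and we skip past it. If it does not exist, then $v_i$ lies in no branch, and we set $\varphi(v_i)$ and advance by one vertex.

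In total we make $O(1)$ sweeps per node, per cycle and per vertex, hence $O(n)$ sweeps. Each interval is stored as two indices, so the space is $O(m)$. □

## 5. Complete Algorithm

The first loop below is the contraction sequence of [15]. The second loop undoes it by Lemma 3.2.

```
Algorithm SORTCACTUS
 1  N_n := N;
 2  for i = n, n-1, ..., 2 do
 3    choose any edge e_i = (s_i, t_i) of N_i, and let N_{i-1} := N_i / e_i;
 4  σ := the list consisting of the only vertex of N_1;  λ := ∞;
 5  for i = 2, 3, ..., n do
      begin
 6      compute a maximum flow from s_i to t_i in N_i;
 7      λ := min{λ, value of this flow};
 8      compute the blocks of e_i in N_i;
 9      rotate σ to the form (w, u_1, ..., u_{i-2}), where w is the
          vertex obtained by merging s_i and t_i;
10      σ := (s_i, u_1, ..., u_{i-2}, t_i), stably sorted by block index
      end;
11  call GROW(V) with the ordering σ and the value λ.
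```

**Theorem 5.1** *Let $N$ be a connected undirected network with $n\ge2$ vertices and $m$ positively weighted edges. For every choice of the edges in line 3, SORTCACTUS computes the cycle-type normal cactus representation for all min-cuts of $N$. Besides its $n-1$ maximum flow computations, it uses $O(nm)$ time and $O(m)$ space. In particular, it runs in $O(nM(n,m))$ time.*

**Proof:** A cut of $N_i$ either separates $s_i$ from $t_i$ or corresponds to a cut of $N_{i-1}$. By induction and the max-flow min-cut theorem, line 7 therefore sets $\lambda=\lambda(N_i)$. By induction and Lemma 3.2, line 10 makes $\sigma$ an MC-ordering of $N_i$. Lemma 4.3 now gives the required output.

We store only $N$ and the edges $e_i$, regarded as edges of $N$. Whenever $N_i$ is needed, we rebuild it in $O(m)$ time by shrinking each component of $(V,\{e_{i+1},\dots,e_n\})$ to its least-numbered vertex. Line 8 takes $O(m)$ time by Lemma 3.1(iii), and lines 9 and 10 take $O(n)$ time by bucket sort. Line 11 takes $O(nm)$ time by Lemma 4.3. □

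This gives the output, the time bound and the free choice of edges of Theorem 7.3 in [15]. That theorem is phrased for its authors' own merging procedure, which lines 9–11 replace.

As in [15, 16], the free choice of edges can be used to make the flows cheap. An ordering $(u_1,\dots,u_n)$ of $V$ is a **maximum adjacency (MA) ordering** if each $u_j$ maximizes $c(\{u_1,\dots,u_{j-1}\},\{u\})$ among the vertices $u\in\{u_j,\dots,u_n\}$. We quote three results, each with $O(m)$ space. None of them concerns cacti.

(a) An MA ordering can be found in $O(m+n\log n)$ time, and in $O(m)$ time for unit weights [12, 13].

(b) Given an MA ordering, a flow of value $d(\{u_n\})$ from $u_{n-1}$ to $u_n$ can be found in $O(m)$ time [1].

(c) The edges of a multigraph $G$ can be partitioned in $O(m)$ time into $F_1,F_2,\dots$, where each $F_j$ is a maximal forest in $G-(F_1\cup\dots\cup F_{j-1})$ [12].

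**Corollary 5.2** *The representation in Theorem 5.1 can be computed in $O(nm+n^2\log n)$ time and $O(m)$ space. If all edges have unit weight, parallel edges being allowed, it can be computed in $O(m+\lambda(N)n^2)$ time and $O(m)$ space.*

**Proof:** In line 3, compute an MA ordering $(u_1,\dots,u_i)$ of $N_i$. Let $t_i=u_i$, and let $s_i=u_h$ be the last neighbor of $t_i$ in this ordering. Then $(u_1,\dots,u_h,t_i)$ is an MA ordering of the subnetwork induced by these vertices, which contains every edge at $t_i$.

In line 6, recompute the same ordering and apply (b) to this subnetwork. The resulting flow has value $d(\{t_i\})$, so it is maximum in $N_i$. By (a) and Theorem 5.1, the total time is $O(nm+n^2\log n)$, and $O(nm)$ for unit weights.

For unit weights, apply (c) and let $G_k=(V,F_1\cup\dots\cup F_k)$. This graph is connected and has fewer than $kn$ edges. If a cut has an edge outside $G_k$, then by maximality it has an edge in each of $F_1,\dots,F_k$. Hence $G_k$ and $N$ have the same cuts of weight less than $k$, with the same weights.

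Run the algorithm on $G_k$ for $k=2,4,8,\dots$ until it finds $\lambda(G_k)<k$. At that point $G_k$ and $N$ have the same min-cuts, and $k\le2\lambda(N)$. The run on $G_k$ takes $O(kn^2)$ time, so the total is $O(m+\lambda(N)n^2)$. □

The first bound is that of [4, 16], and the second is Corollary 7.1 of [15].

## Appendix. Uniqueness of the Representation

Let $(\mathcal R,\varphi)$ be any cycle-type normal cactus representation for $N$, rooted at $\varphi(v_1)$. In the notation of Section 4, its runs are the members of $\mathcal F$. We show that it equals the output of GROW$(V)$ up to the names of the nodes.

For a cycle $C=(x,y_1,\dots,y_k)$, put $U(C)=D(y_1)\cup\dots\cup D(y_k)$. By induction from the root, it suffices to prove two claims.

*Claim 1: for each node $x$, the branches of $D(x)$ are the sets $U(C)$ with $C$ hanging from $x$.*

Suppose first that $x$ is empty and exactly one cycle $C$ hangs from it. By normality, $C$ has length at least three. So $D(x)=U(C)$ is splittable and is its own only branch.

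In all other cases, the sets $U(C)$ are disjoint proper subsets of $D(x)$. A run properly contained in $D(x)$ belongs to a cycle hanging from $x$ or from a descendant of $x$, so it lies within one of these sets. If $D(x)$ were the disjoint union of two runs, then $x$ would be an empty node on exactly three cycles, which is excluded. Hence $D(x)$ is not splittable, and the sets $U(C)$ are its branches.

*Claim 2: the pieces of $U(C)$ are $D(y_1),\dots,D(y_k)$, in this order or its reverse.*

If $k=1$, then normality prevents $y_1$ from falling under the first case of Claim 1. So $U(C)=D(y_1)$ is not splittable.

Let $k\ge2$. All runs are intervals, so the sets $D(y_j)$ occur in the stated order or its reverse, and the boundaries between them are split points. A further split point would give a run that meets two of these sets without containing both. This is impossible, because a run of any other cycle lies within one $D(y_j)$, contains $U(C)$, or is disjoint from $U(C)$. □
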